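# A square-root law for the coupling margin of partition-based Kalman filters with scalar interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed Kalman filter (DKF) of Farina and Carli replaces the error covariance of $M$ interconnected subsystems by a block-diagonal bound, which converges under weak coupling. We ask how much more coupling a better filter could tolerate, if the state must remain estimable when each subsystem is held at any fixed level between unplugged and fully connected. For scalar subsystems with at most $d$ successors and a fixed margin in the local detectability condition of the DKF, the gain is at most a factor $\sqrt d\,M^{o(1)}$, even for the centralized Kalman filter. Conversely, we construct networks of complex scalar subsystems on which every recursively propagated block-diagonal bound loses a factor $\Omega(\sqrt{M/\log M})$. For subsystems of bounded order that each emit one scalar signal, the upper bound extends to a reweighted DKF, compared with fixed local gains having a fixed local stability margin. As a by-product, the worst-case gap between the structured singular value with $M$ independent complex scalar blocks and its diagonal scaling bound is $M^{1/2+o(1)}$.

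## I. Introduction

In large interconnected plants, such as power grids, it is attractive to let each subsystem estimate only its own state, using messages from its neighbors. The difficulty of this partition-based approach is that dynamic coupling correlates the local errors, and tracking all the correlations is not scalable.

Farina and Carli [1] avoid the correlations by propagating a block-diagonal upper bound on the covariance. They prove convergence under a small gain condition, and show that the condition survives the removal of subsystems. Related bounds are used in [2], [3], while [4], [5] approximate the centralized filter in other ways. These works do not say how far their conditions are from the best possible ones.

The question has a robust control flavor, because tolerance to disconnections is a form of connective stability [6]. It leads to the structured singular value $\mu$ and its diagonal scaling bound $\bar\mu$. The two agree for a few small structures [7], [8], and Treil [9] proved that their ratio is unbounded. The general upper bounds on the ratio known to us are linear in $M$ [10], [11], and we know of no earlier polynomial lower bound. Diagonal scaling becomes exact for operator-valued perturbations [12]; see also the factorization theorems in [13]. Those results do not cover the regime of [1], where a configuration is held until the filter has settled.

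In this paper we study that regime and obtain two results.

1. There are networks on which all block-diagonal covariance recursions, however designed, lose a factor $\Omega(\sqrt{M/\log M})$ in coupling strength.
2. For scalar subsystems that satisfy a local margin condition and may be partially connected, the unmodified DKF loses at most $\sqrt d\,M^{o(1)}$ against any estimator.

For complex scalar subsystems, therefore, the simple recursion of [1] already has the best worst-case exponent among block-diagonal schemes.

Section II states the problem. Section III gives the construction and Section IV the upper bounds. Section V examines the hypotheses through two examples, and Section VI concludes. The proofs are collected in the Appendix.

**Notation.** Matrices may be complex, $A^*$ is the adjoint, $\|A\|$ the spectral norm and $\sigma(A)$ the spectral radius. Logarithms are natural. For an $M\times M$ matrix $A$, let $|A|^{\circ2}$ have entries $|A_{ij}|^2$, and set
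$$\mu(A)=\max_{\|\Delta\|\le1}\sigma(A\Delta),\qquad \bar\mu(A)=\inf_{D>0}\|DAD^{-1}\|,\qquad r(A)=\sigma(|A|^{\circ2})^{1/2},$$
where $\Delta$ (complex) and $D$ are diagonal. Finally,
$$\Lambda=300\,J^{5/2}e^{32\log^2J},\qquad J=\lceil64\log 3M\rceil .$$
Thus $\Lambda=\exp O((\log\log M)^2)=M^{o(1)}$.

## II. The distributed Kalman filter and its coupling margin

### A. Statement of the problem

Consider the subsystems
$$x_i(k+1)=A_{ii}x_i(k)+\alpha\sum_{j\ne i}\theta_i\theta_jA_{ij}x_j(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k).\tag{1}$$
The noises are independent, white and Gaussian, with covariances $Q_i>0$ and $R_i>0$. The number $\alpha\ge0$ is the coupling strength. The constant $\theta_i\in[0,1]$ is the connection level of subsystem $i$, and $\theta_i=0$ means that it is unplugged. A complex scalar state can be read as a phasor, that is, a pair of real states.

The collective matrices are $\mathbf A=\mathbf A(\alpha,\theta)$, $\mathbf C$ and $\mathbf Q$. Let $\mathcal S_j=\{j\}\cup\{i:A_{ij}\ne0\}$ be the set of successors of $j$, and put $\varsigma_j=|\mathcal S_j|$ and $d=\max_j\varsigma_j$.

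Our benchmark is the following condition, normalized to $\alpha=1$.

**Assumption 1.** The pair $(\mathbf A(1,\theta),\mathbf C)$ is detectable for every $\theta\in[0,1]^M$.

Equivalently, the centralized Kalman filter has bounded error covariance at every fixed $\theta$. The assumption is thus necessary for any estimator to do so, even one redesigned for each $\theta$.

### B. Covariance bounds

Choose positive weights with $\sum_{i\in\mathcal S_j}\omega_{ij}^{-1}\le1$, and consider
$$P_i(k+1)=\sum_{j:\,i\in\mathcal S_j}\omega_{ij}\mathbf A_{ij}P_j^F(k)\mathbf A_{ij}^*+Q_i,\qquad P_i(1)=0,\tag{2}$$
where $P_j^F=P_j-P_jC_j^*(C_jP_jC_j^*+R_j)^{-1}C_jP_j$. The predictor gains are $L_{ij}=\mathbf A_{ij}P_jC_j^*(C_jP_jC_j^*+R_j)^{-1}$. The DKF of [1] is the case $\omega_{ij}=\varsigma_j$.

By the Cauchy–Schwarz inequality, as in [1, Lemma 2], the matrix $\mathbf P=\operatorname{diag}(P_i)$ satisfies
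$$\mathbf P(k+1)\ge(\mathbf A-\mathbf L(k)\mathbf C)\mathbf P(k)(\mathbf A-\mathbf L(k)\mathbf C)^*+\mathbf Q.\tag{3}$$
We call any sequence of block-diagonal matrices $\mathbf P(k)\ge0$ satisfying (3) a *block-diagonal bound*. The gains in this definition are arbitrary, and may be dense, time-varying and centrally computed.

We say that (2) *converges at $\alpha$* if it converges for $\theta=\mathbf 1$. The update is monotone [1, Lemma 3], so convergence is equivalent to boundedness and carries over to every $\theta$. By (3), the limiting gain is stabilizing. Hence convergence at $\alpha=1$ implies Assumption 1. We ask by how much $\alpha$ must be reduced for the converse to hold.

## III. A limit for all block-diagonal bounds

Let $M=m^2\ge4$, and let $z_1,\dots,z_M\in\mathbb C$ be the points of an $m\times m$ grid with unit spacing, centered at the origin. The *Cauchy network* has scalar subsystems with
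$$A_{ii}=0,\qquad C_i=0,\qquad A_{ij}=\frac{1}{4\sqrt{2+\log M}}\cdot\frac1{z_i-z_j}.\tag{4}$$
Its *instrumented version* adds to each subsystem a noisy state with dynamics $x_i'(k+1)=2x_i'(k)+x_i(k)$, and a sensor that measures $x_i'$. Each subsystem is then unstable and locally observable.

**Theorem 1.** Both networks have the following properties.

1. There is a fixed block-diagonal $\mathbf K$ such that $\mathbf A(1,\theta)(I-\mathbf{KC})$ is Schur stable for all $\theta\in[0,1]^M$. In particular, Assumption 1 holds.
2. If $\theta=\mathbf 1$ and $\alpha\ge7\sqrt{(2+\log M)/(M-1)}$, then every block-diagonal bound is unbounded.

In (4), the feedback loops through any given set of three or more subsystems cancel exactly. Connection levels cannot disturb this cancellation, since they multiply all those loops by the same number. A block-diagonal bound cannot exploit it.

The cancellation identity is classical, and is familiar from Parke–Taylor amplitudes [14]. The stability proof uses the induction of Heilmann and Lieb [15].

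## IV. How far the convergence conditions can be relaxed

### A. A matrix inequality

The upper bounds rest on the following result.

**Theorem 2.** Every complex $M\times M$ matrix satisfies $r(A)\le\Lambda\,\mu(A)$.

The proof shows first that a matrix with small $\mu$ has little weight on short cycles. It then moves, by diagonal feedback, to a matrix at which $r$ is nearly stationary. At such a matrix, an entropy argument shows that a large $r$ is incompatible with the scarcity of short cycles.

Several ideas are borrowed. The shortest violating cycle is used for determinants in [16], and the rescaling follows Zalcman [17]. The entropy increments come from the theory of random walks [18]. We also use Littlewood's mixed norm argument [19] and color coding [20].

**Corollary 1.** The supremum of $\bar\mu(A)/\mu(A)$ over complex $M\times M$ matrices with $\mu(A)>0$ is at least $\Omega(\sqrt{M/\log M})$ and at most $\Lambda\sqrt M$.

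### B. Scalar subsystems

**Theorem 3.** Let the subsystems be real or complex scalars, with $\varsigma_i|A_{ii}|^2\le\lambda^2<1$ whenever $C_i=0$. Under Assumption 1, the DKF converges at every
$$\alpha<\frac{\sqrt{1-\lambda^2}}{9\Lambda\sqrt d}.$$
If detectability is assumed only for $\theta\in\{0,1\}^M$, the same holds with $d^{3/2}$ in place of $\sqrt d$.

The local condition is Assumption 3(i) of [1], stated with a margin. Without that assumption the DKF diverges for every $\alpha>0$.

For fixed $\lambda$ and complex scalar subsystems, Theorems 1 and 3 show that the worst-case loss relative to Assumption 1 is $M^{1/2+o(1)}$. This holds both for the DKF and for the best block-diagonal bound. For sparse networks, a Cauchy network padded with isolated subsystems gives the lower bound $\Omega(\sqrt{d/\log d})$.

### C. Subsystems of higher order

Suppose now that each subsystem acts on the others through one scalar signal, so that $A_{ij}=b_{ij}c_j^*$ for $i\ne j$, with vectors $b_{ij}$ and $c_j$. Tie-line couplings, which depend only on the angle of the neighboring area, have this form. The benchmark is now the architecture of [1] with freely chosen fixed gains.

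**Theorem 4.** Let the couplings have this form, and let all subsystems have order at most $n$. Suppose that some $\mathbf K=\operatorname{diag}(K_i)$ makes $\mathbf A(1,\theta)(I-\mathbf{KC})$ Schur stable for every $\theta\in[0,1]^M$. Let $\lambda<1$ bound the spectral radii of the matrices $A_{ii}(I-K_iC_i)$, and put
$$\bar\lambda=\frac{1+\lambda}2,\qquad \omega_{jj}=\bar\lambda^{-2},\qquad \omega_{ij}=\frac{d}{1-\bar\lambda^2}\quad(i\ne j).$$
Then (2) converges at every
$$\alpha<\frac1{\Lambda\sqrt d}\Big(\frac{1-\lambda}{32}\Big)^{n+1}.$$

## V. Examples

### A. Real data

For recursions of the form (2), the factor $\sqrt d$ is needed even with real data. Take no sensors and
$$\mathbf A(1,\mathbf 1)=\frac1{2\sqrt m}\begin{bmatrix}0&H\\H&0\end{bmatrix},$$
where $H$ is a Hadamard matrix of order $m$. Then $d=m+1$ and $\|\mathbf A(1,\theta)\|\le1/2$. Admissible weights satisfy $\sum_{i\in\mathcal S_j\setminus\{j\}}\omega_{ij}\ge m^2$. Hence $\sum_iP_i$ is multiplied by at least $\alpha^2m/4$ at each step, and (2) diverges for $\alpha>2/\sqrt m$.

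### B. Vector interconnection signals

If the signals may be vectors, no finite factor suffices. Take three subsystems of order three without sensors. Let the only nonzero blocks be $A_{21}=A_{31}=I$ and
$$A_{12}=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A_{13}=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$
Every linear combination of $A_{12}$ and $A_{13}$ is nilpotent, so $\mathbf A(\alpha,\theta)$ is nilpotent for all $\alpha$ and $\theta$.

By (5) below, a bounded block-diagonal bound at $\theta=\mathbf 1$ makes each block $\alpha A_{ij}$ a contraction between suitable local norms. Then $\alpha^4A_{12}A_{13}=\alpha^4\operatorname{diag}(1,-1,0)$ is a contraction, which forces $\alpha\le1$.

## VI. Conclusions

For complex scalar subsystems with a fixed local margin, the worst-case price of a block-diagonal covariance bound is $M^{1/2+o(1)}$ in coupling strength, and the DKF pays no more.

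The results concern convergence and do not compare the sizes of the errors. The constant $\Lambda$ is only of asymptotic interest, and we do not know whether it can be made independent of $M$. Two further questions remain open. One is whether on/off connections alone give the exponent $1/2$ in Theorem 3. The other is whether Theorem 1 has an analogue for real scalar subsystems.

## Appendix: Proofs

For a tuple $x=(x_1,\dots,x_k)$ of distinct indices, let $\gamma(x)=A_{x_1x_2}\cdots A_{x_kx_1}$. For a nonempty set $T$, let $h(T)$ be the sum of $\gamma$ over the $(|T|-1)!$ cyclic orders of $T$. We write $h(x)=h(\{x_1,\dots,x_k\})$, and $A_S$ for a principal submatrix.

### A. Proof of Theorem 1

**Lemma 1.** If $\sum_{T\ni a}2^{|T|-1}|h(T)|\le1/2$ for every $a$, then $\mu(A)<1$.

*Proof.* Fix $\Delta=\operatorname{diag}(\delta_i)$ with $\|\Delta\|\le1$, and let $p_S=\det(I-A\Delta)_S$, with $p_\emptyset=1$. Grouping permutations by the cycle through $a\in S$ gives
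$$p_S=p_{S\setminus a}-\sum_{a\in T\subseteq S}h(T)\Big(\prod_{i\in T}\delta_i\Big)p_{S\setminus T}.$$
We claim that $|p_S|\ge|p_{S\setminus a}|/2>0$. By induction on $|S|$ we have $|p_{S\setminus T}|\le2^{|T|-1}|p_{S\setminus a}|$, and the claim follows. So $I-A\Delta$ is invertible whenever $\|\Delta\|\le1$, which means $\mu(A)<1$. $\square$

*Proof of Theorem 1.* Let $Z_{ij}=1/(z_i-z_j)$ and $Z_{ii}=0$. For distinct $i,a,j$,
$$Z_{ia}Z_{aj}/Z_{ij}=Z_{ia}-Z_{ja}.$$
Let $|T|\ge3$ and $a\in T$. Fix a cyclic order of $T\setminus a$, and sum over the places where $a$ can be inserted. The right side telescopes, so $h(T)=0$.

At most $8l$ grid points lie at sup-distance $l$ from a given one. Therefore $\sum_b|Z_{ab}|^2\le8(1+\log m)=4(2+\log M)$. The matrix $A$ in (4) thus has $\sum_b|A_{ab}A_{ba}|\le1/4$, and Lemma 1 gives $\mu(A)<1$.

The matrix $\operatorname{diag}(\theta)A\operatorname{diag}(\theta)$ has the spectrum of $A\operatorname{diag}(\theta)^2$, so it is Schur stable. Part 1 follows with $K_i=0$, or with $K_i=(0,1)^T$ in the instrumented version.

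Now suppose that a block-diagonal bound is bounded. For $k\ge2$, the matrices $\mathbf Y(k)=\mathbf P(k)^{-1}$ are bounded and uniformly positive definite. Inequality (3) implies $\mathbf A^*\mathbf Y(k+1)\mathbf A\le\mathbf Y(k)$ on $\ker\mathbf C$. A limit point of the time averages is a block-diagonal $\mathbf Y>0$ with
$$\mathbf A^*\mathbf Y\mathbf A\le\mathbf Y\quad\text{on }\ker\mathbf C.\tag{5}$$

For the Cauchy network, (5) gives $\alpha\bar\mu(A)\le1$. For the instrumented version, write the $i$th quadratic form as $D_{ii}^2|x_i+E_{ii}x_i'|^2+\epsilon_i|x_i'|^2$, with $D>0$ and $E$ diagonal and $\epsilon_i>0$. Then (5) gives $\|\alpha DAD^{-1}+E\|\le1$. The diagonal of this matrix is $E$, so $\|E\|\le1$. In both cases, $\alpha\bar\mu(A)\le2$.

Since $Z^T=-Z$, we have $\|DZD^{-1}\|=\|D^{-1}ZD\|$. The three lines theorem for $D^\zeta ZD^{-\zeta}$, $|\operatorname{Re}\zeta|\le1$, then gives $\bar\mu(Z)=\|Z\|$. Moreover,
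$$\sum_{i,j}z_iZ_{ij}=\frac{M(M-1)}2,\qquad \sum_i|z_i|^2=\frac{M(M-1)}6.$$
Hence $\|Z\|\ge\sqrt{3(M-1)/2}$, and so $\alpha<7\sqrt{(2+\log M)/(M-1)}$. $\square$

### B. Short cycles

Let $V_1,\dots,V_k$ be disjoint index sets, with $k\ge2$. For a function $f$ on $V_1\times\dots\times V_k$, define the matrix
$$N_f(a,b)=\Big(\sum_{x:\,x_k=a,\ x_1=b}|f(x)|^2\Big)^{1/2}.$$
Let $B_k$ be the maximum of $\|N_\gamma\|$ over all choices of the sets.

**Lemma 2.** If $\mu(A)\le1$, then $B_k\le\xi_k^k$ for all $k\ge2$, where $\xi_k=e^{32\log^2k}$.

*Proof.* We first bound the cycle sums $h$. We then show that, at the shortest length violating the lemma, the terms of $h$ could not cancel.

*Step 1: $\|N_h\|\le2^{(k-2)/2}$.* Fix $a\in V_k$, and let $\|\Delta\|<1$ with $\Delta$ supported on $V_1\cup\dots\cup V_{k-1}$. Put $g=[A(I-\Delta A)^{-1}]_{aa}$. Changing $\delta_a$ from $0$ to $z$ multiplies $\det(I-\Delta A)$ by $1-zg$. This factor is nonzero for $|z|<1$, so $|g|\le1$.

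Rotate the variables of each $V_t$ by a common phase, and extract the Fourier coefficient of degree one in every phase. This gives
$$\Big|\sum_{x:\,x_k=a}h(x)\,\delta_{x_1}\cdots\delta_{x_{k-1}}\Big|\le1,$$
which extends by continuity to $\|\Delta\|\le1$.

Optimize the phases on $V_1$, and take independent uniform phases on $V_2,\dots,V_{k-1}$. A $p$-linear form $f$ in such phases satisfies $\mathbb E|f|^4\le2^p(\mathbb E|f|^2)^2$, by induction and Minkowski's inequality. Hölder's inequality then gives $\mathbb E|f|\ge2^{-p/2}(\mathbb E|f|^2)^{1/2}$. Thus every row sum of $N_h$ is at most $2^{(k-2)/2}$. The same holds for the columns by symmetry, which bounds the norm.

*Step 2: an extremal law.* For a probability law $\nu$ on $V_1\times\dots\times V_k$, write $\nu(x_S\mid x_T)$ for its conditional probabilities, and put $D(x)=\nu(x\mid x_1)\nu(x_1\mid x_k)$. By Cauchy–Schwarz, every $f$ satisfies
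$$\mathbb E_\nu\frac{|f|}{\sqrt D}=\sum_x|f(x)|\sqrt{\nu(x\mid x_1,x_k)\,\nu(x_1)\,\nu(x_k)}\le\|N_f\|.\tag{6}$$

Suppose that $k$ is minimal with $B:=B_k>\xi_k^k$. Since $h=\gamma$ for pairs, Step 1 gives $k\ge3$. For $2\le\ell<k$ we have $\ell\log(k/\ell)\ge1/2$, so
$$B_\ell^2/B^{2\ell/k}\le(\xi_\ell/\xi_k)^{2\ell}\le\eta:=k^{-32}.\tag{7}$$

Choose sets attaining $B$, and nonnegative unit vectors with $N_\gamma v=Bu$ and $N_\gamma^Tu=Bv$. Define
$$\nu(x)=\frac{u_{x_k}v_{x_1}|\gamma(x)|^2}{B\,N_\gamma(x_k,x_1)},$$
with $0/0=0$. The marginals of $x_k$ and $x_1$ are $u^2$ and $v^2$. It follows that $|\gamma|^2=B^2D$ on the support of $\nu$.

The law $\nu$ factorizes along the cycle. So $x_1,\dots,x_k$ is a Markov chain given $x_1$, and also given $x_k$. In particular $D=q_1\cdots q_k$, where
$$q_1=\nu(x_1\mid x_k),\qquad q_t=\nu(x_t\mid x_{t-1},x_1)\quad(t\ge2).$$

*Step 3: single chords.* For positions $j\ne i$, let $I=(i,i+1,\dots,j)$ be the cyclic interval from $i$ to $j$, and let $\ell$ be its length. Put
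$$\kappa_{ji}=\frac{|\gamma(x_I)|^2}{B^{2\ell/k}\prod_{t\in I\setminus i}q_t}.$$
With $x_0=x_k$, set $g_j=\prod_{t\le j}|A_{x_{t-1}x_t}|^2/(B^{2/k}q_t)$. Then $g_k=1$ and $\kappa_{ji}=B^{-2/k}|A_{x_jx_i}|^2g_j/g_i$. Hence the weight $\gamma_\tau$ of any cyclic order $\tau$ of the positions satisfies
$$|\gamma_\tau|^2=B^2\prod_{(j\to i)\in\tau}\kappa_{ji}.\tag{8}$$
If $i\equiv j+1\pmod k$, then $\kappa_{ji}=q_i$. Otherwise we call $j\to i$ a *chord*, and $2\le\ell<k$.

Let $\beta=16k^2$. Apply (6) to the marginal of $x_I$, listed in increasing order of position. By Markov's inequality, each of the following chord bounds fails with probability at most $1/\beta$:
$$|\gamma(x_I)|^2\le\beta^2B_\ell^2\times\begin{cases}\nu(x_I\mid x_1)\,\nu(x_1\mid x_k),&j<i,\\ \nu(x_I\mid x_i)\,\nu(x_i\mid x_j),&i<j.\end{cases}$$

Also, $\mathbb E_\nu[\nu(x_S\mid x_T)/\nu(x_S\mid x_{T'})]\le1$ whenever $T\subseteq T'$. So for $s<t$, each of the following fails with probability at most $1/\beta$:
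$$\begin{aligned}\nu(x_{[s,t]}\mid x_s)&\le\beta\,\nu(x_{[s,t]}\mid x_s,x_1),\\ \nu(x_t\mid x_s,x_1)&\le\beta\,\nu(x_t\mid x_s,x_k),\\ \nu(x_{[s,t]}\mid x_s,x_1)&\le\beta\,\nu(x_{[s,t]}\mid x_s,x_k).\end{aligned}\tag{9}$$
In the last two lines we conditioned additionally on $x_k$, and then dropped $x_1$ by the Markov property.

There are at most $4k^2$ bounds in all, so they hold together on an event $\mathcal G$ of probability at least $3/4$. On $\mathcal G$, (7) and the Markov property give, for every chord,
$$\begin{aligned}\kappa_{ji}&\le\beta^2\eta\,\nu(x_i\mid x_j,x_1)\le\beta^3\eta\,\nu(x_i\mid x_j,x_k)&&(j<i),\\ \kappa_{ji}&\le\beta^3\eta\,\nu(x_i\mid x_j)&&(i<j).\end{aligned}\tag{10}$$

*Step 4: all reorderings.* Let $\tau$ have $c\ge1$ chords. Split it into a path from position $1$ to position $k$, and a path from $k$ to $1$.

On the first path, bound the chords by (10) in the forms that do not condition on $x_k$. On the second path, use the forms that do not condition on $x_1$. Also apply the last line of (9) to each maximal run of ordinary steps on the second path. Each such run follows a chord, unless that path is the single step $k\to1$, which needs no change.

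By (8), on $\mathcal G$ we obtain
$$|\gamma_\tau|^2\le B^2(\beta^4\eta)^cF_1F_2 .$$
Here $F_1$ is a product of transition probabilities along the first path, with parameter $x_1$. Likewise $F_2$ is such a product along the second path, with parameter $x_k$.

The two paths have disjoint interiors. Therefore $N_{\sqrt{F_1F_2}}(a,b)^2=T_1(b,a)T_2(a,b)$ for substochastic matrices $T_1$ and $T_2$. Cauchy–Schwarz gives $\|N_{\sqrt{F_1F_2}}\|\le1$. By (6) and $|\gamma|^2=B^2D$,
$$\mathbb E_\nu\big[1_{\mathcal G}\,|\gamma_\tau|/|\gamma|\big]\le(\beta^4\eta)^{c/2}\le(9k^2)^{-c}.$$

An order is determined by its chords, so at most $k^{2c}$ orders have $c$ chords. The sum of these expectations over all reorderings is thus at most $1/8$. Hence $|h|\ge|\gamma|/2$ with probability at least $1/2$, and (6) gives $\|N_h\|\ge B/4$. Step 1 now yields $B\le2^{k/2+1}\le\xi_k^k$, a contradiction. $\square$

### C. A maximum principle

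Suppose that $W=|A|^{\circ2}/\rho^2$ is irreducible and row-stochastic, with stationary law $\pi$. For each index $a$, define
$$\psi^a_{ij}=A_{ia}A_{aj}/A_{ij}\ \text{ if }A_{ij}\ne0,\qquad \psi^a_{ij}=0\ \text{ otherwise}.$$
Expectations of functions of $(i,j)$ refer to the law $\pi_iW_{ij}$. Note that
$$\pi_iW_{ij}|\psi_{ij}^a|^2=\rho^2\,\pi_iW_{ia}W_{aj}\,1\{A_{ij}\ne0\}.\tag{11}$$
Let $m_a=\mathbb E\psi^a$. Let $\phi^a$ solve the Poisson equation $\phi^a_i=\sum_jW_{ij}(\psi^a_{ij}-m_a+\phi^a_j)$, and put
$$\varepsilon^a_{ij}=\psi^a_{ij}-m_a+\phi^a_j-\phi^a_i.$$

**Lemma 3.** Let $A_0$ be $M\times M$, with $\mu(A_0)<1$ and $r(A_0)>0$, and let $q=\log3M$. There is a matrix $A$ as above, of size at most $M$, with $\mu(A)\le1$, $\rho\ge r(A_0)/(2e)$, and
$$\sum_a|m_a|\le1,\qquad \sum_a\mathbb E|\varepsilon^a|^2\le q+2,\tag{12}$$
$$\rho^2-\sum_a\mathbb E|\psi^a|^2\le q+2,\qquad \sum_a\big|\mathbb E(\psi^a)^2\big|\le q+4.\tag{13}$$

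*Proof.* Let $G(\Delta)=(I-A_0\Delta)^{-1}A_0$. Over $\|\Delta\|<1$, maximize
$$\log r(G(\Delta))^2-\Pi(\Delta),\qquad \Pi(\Delta)=\frac2q\log\sum_a(1-|\delta_a|^2)^{-q}.$$
The maximum is attained, because $G$ is bounded and $\Pi$ tends to infinity at the boundary.

At a maximizer, put $s=\min_a(1-|\delta_a|^2)$ and $A=sG(\Delta)/2$. Since $\Pi(\Delta)\ge-2\log s$ and $\Pi(0)\le2$, we have $r(A)\ge r(A_0)/(2e)$. Since $\|\Delta\|+s/2\le1$, the identity
$$I-A\Delta'=(I-A_0\Delta)^{-1}\big(I-A_0(\Delta+s\Delta'/2)\big)$$
gives $\mu(A)\le1$. Increasing $\delta_a$ by $sz/2$, with $s$ held fixed, changes the entries of $A$ to
$$A_{ij}+\frac{z}{1-zA_{aa}}A_{ia}A_{aj}.\tag{14}$$

Pass to an irreducible principal block with the same value $\rho=r(A)$. Apply a positive diagonal similarity that makes $W$ stochastic. These operations preserve $\mu(A)\le1$, and preserve (14) for $a$ in the block.

Take $z=t\omega$, with $t$ real and $|\omega|=1$. Let $\chi(t)$ be the Perron root of the squared moduli of (14), divided by $\rho^2$. It is smooth near $0$, and $\log\chi-\Pi$ has a local maximum there.

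Let $p_a$ be the share of the $a$th term in the sum defining $\Pi$, so that $\sum_ap_a\le1$. The function $u(t)=1-|\delta_a+st\omega/2|^2$ satisfies $|u'|\le u$ and $|u''|\le u/2$ at $0$. Hence
$$|\Pi'(0)|\le2p_a,\qquad \Pi''(0)/2\le(q+2)p_a .$$

Drop the index $a$ from $\psi,m,\phi,\varepsilon$, and put $f=\operatorname{Re}(\omega\psi)$ and $\varphi=\operatorname{Re}(\omega\phi)$. The normalized squared moduli of (14) are
$$W_{ij}+2tW_{ij}f_{ij}+t^2\big[\rho^2W_{ia}W_{aj}+2W_{ij}\operatorname{Re}(\omega^2A_{aa}\psi_{ij})\big]+O(t^3).$$
The right Perron vector is $\mathbf 1+2t\varphi+O(t^2)$. Expanding the eigenvalue equation gives $\chi'(0)=2\mathbb Ef$ and
$$\chi''(0)/2=\rho^2\pi_a+2\operatorname{Re}(\omega^2A_{aa}m)+4\mathbb E[(f-\mathbb Ef)\varphi_j].$$
The first-order condition, valid for every $\omega$, gives $|m|\le p_a$.

Since $\mathbb E[\varepsilon\mid i]=0$, we have
$$\mathbb E(\operatorname{Re}\omega\varepsilon)^2=\operatorname{Var}f+2\mathbb E[(f-\mathbb Ef)\varphi_j].$$
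Also $2f^2=|\psi|^2+\operatorname{Re}(\omega^2\psi^2)$. The second-order condition for $\log\chi-\Pi$ therefore reads
$$\big(\rho^2\pi_a-\mathbb E|\psi|^2\big)+2\mathbb E(\operatorname{Re}\omega\varepsilon)^2+\operatorname{Re}\big[\omega^2(2A_{aa}m-\mathbb E\psi^2)\big]\le(q+2)p_a .$$

The first term is nonnegative by (11). Averaging over $\omega\in\{1,\mathrm i\}$ bounds both that term and $\mathbb E|\varepsilon|^2$ by $(q+2)p_a$. Maximizing the last term over $\omega$, and using $|A_{aa}|\le1$, gives $|\mathbb E\psi^2|\le(q+4)p_a$. Summing over $a$ proves (12) and (13). $\square$

### D. Proofs of Theorem 2 and Corollary 1

By homogeneity and Lemma 3, it suffices to show that the matrix of Lemma 3 has $\rho\le48J^{3/2}Y$, where $Y=J\xi_J$. Suppose otherwise, and put $\epsilon=Y/\rho<1/(48J^{3/2})$. Let $(X_t)$ be the stationary chain with transition matrix $W$, and write $\psi^a_t=\psi^a_{X_{t-1}X_t}$.

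*Step 1: different steps have little overlap.* Define $\hat N_\ell$ like $N_\gamma$, but summing over all $\ell$-tuples of distinct indices. Assign the indices independently and uniformly to $V_1,\dots,V_\ell$, and extend $N_\gamma$ by zeros. Entrywise,
$$\hat N_\ell^2=\ell^\ell\,\mathbb EN_\gamma^2\le\ell^\ell\hat N_\ell\,\mathbb EN_\gamma .$$
Lemma 2 thus gives $\|\hat N_\ell\|\le Y^\ell$ for $2\le\ell\le J$.

From any state, the next $\ell$ steps therefore form a simple cycle with probability at most $\epsilon^{2\ell}$. This also holds for $\ell=1$, since $|A_{aa}|\le1$. For $l<J$, the path $X_0,\dots,X_l$ then repeats a state with probability at most $2J\epsilon^2$.

Split $(W^l)_{ab}$ into simple and non-simple paths. Bound the first part through $\hat N_{l+1}$, and the second by Cauchy–Schwarz. For $1\le l<J$ this gives
$$\sum_{a,b}\sqrt{\pi_a(W^l)_{ab}\;\pi_bW_{ba}}\le\epsilon^{l+1}+\sqrt{2J}\,\epsilon\le2\sqrt J\,\epsilon .$$
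For $t=s+l$, (11) gives
$$\mathbb E[|\psi^a_s|^2;X_{t-1}=b]\le\rho^2\pi_a(W^l)_{ab},\qquad \mathbb E[|\psi^a_t|^2;X_{t-1}=b]\le\rho^2\pi_bW_{ba}.$$
Another use of Cauchy–Schwarz yields
$$\rho^{-2}\sum_a\mathbb E|\psi^a_s||\psi^a_t|\le2\sqrt J\,\epsilon\qquad(0<|t-s|<J).\tag{15}$$

*Step 2: distant states carry little information.* Let $(U_t)_{t\in\mathbb Z}$ be another stationary copy of the chain, and let $I_n$ be the mutual information of $U_0$ and $U_n$. The sequence $I_n$ is nonincreasing and $I_0\le\log M$. So some $n\in[1,J]$ has $I_{n-1}-I_n\le1/64$.

By the Markov property, the mutual information of $(U_{-1},U_1)$ and $(U_{-n},U_n)$ given $U_0$ equals $2(I_{n-1}-I_n)\le1/32$. Let $\Theta$ be a function of $(U_{-1},U_0,U_1)$, and $\Theta'$ a function of $(U_{-n},U_0,U_n)$, both of modulus at most one. Pinsker's inequality gives
$$\big|\mathbb E\,\Theta\overline{\Theta'}\big|\le\mathbb E\big|\mathbb E[\Theta\mid U_0]\big|+\tfrac14 .\tag{16}$$

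*Step 3: distant states determine the phase of $\psi$.* Put $F^a=\phi^a_{X_0}-\phi^a_{X_{2n-1}}$. Telescoping over $1\le t\le2n-1$ gives
$$F^a-\psi^a_n=\sum_{t\ne n}\psi^a_t-\sum_t\big(m_a+\varepsilon^a_{X_{t-1}X_t}\big).$$
By (15), (12) and $\sum_a\mathbb E|\psi^a|^2\le\rho^2$,
$$\rho^{-2}\sum_a\mathbb E|\psi^a_n||F^a-\psi^a_n|\le4J^{3/2}\epsilon+\frac{2J(1+\sqrt{q+2})}\rho\le6J^{3/2}\epsilon .\tag{17}$$

Weight the pair consisting of the path $X$ and the index $a$ by $|\psi_n^a|^2/\rho^2$, and insert $a$ between $X_{n-1}$ and $X_n$. By (11), the result has the law of $(U_{-n},\dots,U_n)$, restricted to the event $A_{U_{-1}U_1}\ne0$. By (13), the complement of this event has probability at most $(q+2)/\rho^2$.

Let $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$, and take
$$\Theta=\big(\operatorname{sgn}\psi^{U_0}_{U_{-1}U_1}\big)^2,\qquad \Theta'=\big(\operatorname{sgn}(\phi^{U_0}_{U_{-n}}-\phi^{U_0}_{U_n})\big)^2 .$$
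For $z\ne0$ we have $|(\operatorname{sgn}z')^2-(\operatorname{sgn}z)^2|\le4|z'-z|/|z|$. Hence (17) gives
$$\big|\mathbb E\,\Theta\overline{\Theta'}\big|\ge1-\frac{q+2}{\rho^2}-24J^{3/2}\epsilon\ge\frac12-\frac{q+2}{\rho^2}.$$
On the other hand, (11) and (13) give
$$\mathbb E\big|\mathbb E[\Theta\mid U_0]\big|=\rho^{-2}\sum_a\big|\mathbb E(\psi^a)^2\big|\le\frac{q+4}{\rho^2}.$$
Substituting into (16) yields $\rho^2\le8q+24$, a contradiction. This proves Theorem 2. $\square$

*Proof of Corollary 1.* The lower bound is the matrix (4), padded with zeros. For the upper bound, let $\rho>r(A)$, and choose a positive vector $p$ with $|A|^{\circ2}p\le\rho^2p$. A positive semidefinite $M\times M$ matrix is at most $M$ times its diagonal. So $A\operatorname{diag}(p)A^*\le M\rho^2\operatorname{diag}(p)$. Thus $\bar\mu(A)\le\sqrt M\,r(A)$, and Theorem 2 applies. $\square$

### E. Proofs of Theorems 3 and 4

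**Lemma 4.** Let $F_d$ be block diagonal. Suppose that $F_d+TF_oT$ is Schur stable for all $T=\operatorname{diag}(\theta_iI)$ with $\theta\in[0,1]^M$. Then $\sigma(F_d+F_o\operatorname{diag}(\delta_iI))\le7$ for all complex $\delta_i$ with $|\delta_i|\le1$.

*Proof.* By similarity and continuity, $F_d+TF_oT$ has the spectrum of $F_d+F_oT^2$. Let $N$ be the total dimension. The polynomial $f(\delta)=\operatorname{tr}(F_d+F_o\operatorname{diag}(\delta_iI))^k$ has degree at most $k$, and $|f|\le N$ on $[0,1]^M$.

Any $|\delta_i|\le1$ can be written as $\frac12+\frac14(7u_i+\bar u_i/7)$ with $|u_i|\le1$. Consider the Laurent polynomial
$$\zeta\mapsto f\big(\tfrac12\mathbf 1+\tfrac14(\zeta u+\bar u/\zeta)\big).$$
It has degree at most $k$, and is bounded by $N$ on $|\zeta|=1$. The maximum principle gives $|f(\delta)|\le7^kN$. This holds for all $k$, and $\sigma(F)=\limsup_k|\operatorname{tr}F^k|^{1/k}$ for every matrix $F$. $\square$

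*Proof of Theorem 3.* If $C_j\ne0$, then $P_j^F\le(C_j^*R_j^{-1}C_j)^{-1}$. It therefore suffices to bound (2) on the unmeasured subsystems. Let $A=A_d+A_o$ be the corresponding submatrix of $\mathbf A(1,\mathbf 1)$, split into its diagonal and off-diagonal parts. On these subsystems, entrywise,
$$P(k+1)\le\big(\lambda^2I+\alpha^2d\,|A_o|^{\circ2}\big)P(k)+\text{const}.$$
So the DKF converges if $\alpha\sqrt d\,r(A_o)<\sqrt{1-\lambda^2}$.

Unplug all measured subsystems. The unmeasured states are then unobservable, so detectability forces their dynamics to be Schur stable. Under Assumption 1, Lemma 4 shows that $8I-A_d-A_o\Delta$ is invertible for $\|\Delta\|\le1$. Since $|8-A_{ii}|\le9$, we get $\mu(A_o)\le9$. Theorem 2 gives $r(A_o)\le9\Lambda$, which proves the first claim.

Under the on/off hypothesis, all principal submatrices $A_S$ are Schur stable. For $|T|=k$, inclusion–exclusion gives
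$$k\,h(T)=\sum_{S\subseteq T}(-1)^{k-|S|}\operatorname{tr}A_S^k,$$
so $|h(T)|\le2^k$. At most $d^{k-1}$ sets of size $k$ contain a given index and have $h(T)\ne0$. Lemma 1 therefore applies to $A/(8d)$, because
$$\sum_{k\ge1}2^{k-1}d^{k-1}2^k(8d)^{-k}=\frac1{2d}\le\frac12 .$$
Hence $r(A_o)\le r(A)\le8d\Lambda$, which proves the second claim. $\square$

*Proof of Theorem 4.* Put $E_i=I-K_iC_i$, $F_i=A_{ii}E_i$ and $p_i=c_i^*E_iP_iE_i^*c_i$. Optimality of the Kalman correction gives $P_i^F\le E_iP_iE_i^*+K_iR_iK_i^*$. With $\omega=d/(1-\bar\lambda^2)\le2d/(1-\lambda)$, it follows that
$$P_i(k+1)\le\bar\lambda^{-2}F_iP_i(k)F_i^*+\omega\alpha^2\sum_{j\ne i}p_j(k)\,b_{ij}b_{ij}^*+\text{const}.$$

The matrices $F_i/\bar\lambda$ are Schur stable. Unrolling the inequality, the vector $\bar p$ of running maxima of the $p_i$ satisfies $\bar p\le\omega\alpha^2\Gamma\bar p+\text{const}$, where
$$\Gamma_{ij}=\sum_{l\ge0}\bar\lambda^{-2l}|c_i^*E_iF_i^lb_{ij}|^2\quad(i\ne j),\qquad \Gamma_{ii}=0 .$$
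So (2) is bounded if $\omega\alpha^2\sigma(\Gamma)<1$.

Let $G_{ij}(z)=c_i^*E_i(zI-F_i)^{-1}b_{ij}$ for $i\ne j$, and $G_{ii}=0$. Split $\mathbf A(1,\mathbf 1)(I-\mathbf{KC})$ into its block-diagonal part $F_d$ and the remainder $F_o$. Then
$$\det\big(zI-F_d-F_o\operatorname{diag}(\delta_iI)\big)=\det(zI-F_d)\det(I-G(z)\Delta).$$
Lemma 4 gives $\mu(G(z))<1$ for $|z|=8$. By Theorem 2, $r(G(z))\le\Lambda$ on this circle.

Let $\hat\Gamma_{ij}$ be the geometric mean of $|G_{ij}|^2$ over the circle. Hölder's inequality gives
$$\operatorname{tr}\hat\Gamma^k\le\max_{|z|=8}\operatorname{tr}\big(|G(z)|^{\circ2}\big)^k\le M\Lambda^{2k},$$
so $\sigma(\hat\Gamma)\le\Lambda^2$.

Write $G_{ij}=u_{ij}/\det(zI-F_i)$, where the polynomial $u_{ij}$ has degree less than the order $n_i$ of subsystem $i$. Factoring $u_{ij}$ shows that its maximum modulus on $|z|\le8$ is at most $2^{n_i}$ times the geometric mean of $|u_{ij}|$ on $|z|=8$. The modulus of the denominator has geometric mean $8^{n_i}$ on that circle, and is at least $((1-\lambda)/2)^{n_i}$ on $|z|=\bar\lambda$. By Parseval's identity,
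$$\Gamma_{ij}\le\max_{|z|=\bar\lambda}|G_{ij}(z)|^2\le\Big(\frac{32}{1-\lambda}\Big)^{2n}\hat\Gamma_{ij}.$$
Thus $\omega\alpha^2\sigma(\Gamma)<1$ for the stated range of $\alpha$. $\square$
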